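\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ic}{\mathcal I}
\newcommand{\PML}{P_{\rm ML}}
\newcommand{\Penv}{P_{\rm env}}
\newcommand{\pu}{\overline p}
\newcommand{\pl}{\underline p}

\title{Universal Soft GRAND for Every Binary Code:\\ ML-Exponent Preservation below a Threshold\\ on Regular Symmetric Channel Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a known channel, Soft GRAND is a maximum-likelihood (ML) decoder for any code. Its exponent guarantees under channel uncertainty have been averages over random codes. We prove a guarantee for each individual binary code. It covers binary-input symmetric memoryless channels from a regular compact class, in which the log-likelihood ratio of each member has positive mean under every member. For classes of strictly positive finite-output channels with this property, and for generalized-Gaussian BPSK with shape in $[1,2]$ and scale in a compact interval, the result is as follows. There is a constant $E_0>0$, depending only on the class, such that every length-$n$ code has a channel-independent query order with error probability at most $\Phi_n(\PML+e^{-nE_0})$ on all channels of the class. Here $\PML$ is the ML error probability of the same code on the actual channel. The factor $\Phi_n$ is polynomial in the first case and $\exp(O(\ln^2n))$ in the second. Every code sequence therefore keeps its own ML exponent wherever that exponent is at most $E_0$. This includes all codes within a fixed gap of capacity and all linear codes of small relative distance. The order is a likelihood envelope with one code-dependent weight per channel. Finite-output converses show that, in general, neither the dependence on the code nor the threshold can be removed. We do not determine the largest admissible $E_0$.
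\end{abstract}

\section{Introduction}

Soft GRAND tests candidate words in order of likelihood and stops at the first codeword \cite{duffy,solomon}. Its appeal is that it attains the ML error probability of whichever code is in use. When the channel is uncertain, two admissible channels can prefer different codewords for the same observation, and the receiver must choose between them. We ask whether it can do so with essentially no loss for the code that it has been given.

Two benchmarks must be kept apart. The ensemble benchmark is the ML error probability averaged over random codebooks. Razeghi \cite{razeghi} shows that a tilt-closed posterior-envelope order attains its exponent under regularity conditions, in particular for generalized-Gaussian BPSK with unknown shape and scale. The fixed-code benchmark is the ML error probability $\PML(\Cc,\theta)$ of a prescribed code $\Cc$ on the actual channel $\theta$. An ensemble theorem does not control this quantity for a polar, Reed--Muller, or BCH code.

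Feder and Merhav \cite{federmerhav} formulate the fixed-code problem as a competitive minimax problem. They show that a suitably weighted generalized likelihood rule is asymptotically as good as any channel-independent rule. This leaves the question of how good that is. For random codes, the answer follows from an explicit expression for the error probability. For an arbitrary code, neither the ML exponent nor the dominant error event is known, so the two decoders have to be compared without evaluating either.

We obtain the following results for regular classes of binary-input symmetric memoryless channels (Definition~\ref{def:regular}).

\begin{enumerate}[leftmargin=*]
\item
There is $E_0>0$, depending only on the class, such that every code $\Cc\subseteq\{\pm1\}^n$ has a weighted-envelope order satisfying
\begin{equation}
\Penv(\Cc,\theta)\le\Phi_n\bigl(\PML(\Cc,\theta)+e^{-nE_0}\bigr)\qquad\text{for all }\theta
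\label{eq:intro}
\end{equation}
(Theorems~\ref{thm:main} and~\ref{thm:class}). The factor $\Phi_n$ depends on the tails of the class and on a finite net in it, and not on the code. It is polynomial for finite output alphabets. It is $\exp(O(\ln^2n))$ for the generalized-Gaussian family of \cite{razeghi} (Theorem~\ref{thm:gg}). No pilots or common randomness are used, and no linearity or distance assumption is made.

\item
When $\Phi_n$ is subexponential, every code sequence keeps its ML exponent on each channel where that exponent is at most $E_0$. The term $e^{-nE_0}$ is absorbed by $\PML$ for all long codes within a fixed gap of capacity, and for all long linear codes whose relative distance is below a fixed positive constant (Corollary~\ref{cor:exponent}).

\item
With equal weights, the order is independent of the code. It satisfies \eqref{eq:intro} for every code, with $\PML(\Cc,\theta)$ replaced by its supremum over the class (Theorem~\ref{thm:class}).

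\item
Consider a finite-output class that has two distinct nonzero reliability levels at an interior point. No codebook-independent order satisfies \eqref{eq:intro} for all codes with a subexponential factor, however small $E_0$ is (Theorem~\ref{thm:weights}). A two-channel example shows that the term $e^{-nE_0}$ cannot be deleted in general, for any decoder (Proposition~\ref{prop:floor}).
\end{enumerate}

The proof examines the cell of observations on which the ML decoder of one channel returns $x$ and that of another returns $x'\ne x$. The boundary of such a cell consists of ML errors. An expansion inequality then controls every cell that does not occupy most of a certain measure attached to $(x,x')$. In the remaining cells, the coordinates where $x$ and $x'$ agree act as pilots. For close codewords, the evidence in these coordinates outweighs the disagreement between the two metrics. For distant codewords, the noise in the cell is exponentially atypical, which produces the term $e^{-nE_0}$. Our $E_0$ comes from a compactness argument, and we make no attempt to optimize it or $\Phi_n$.

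\section{Related Work}

Maximum mutual information decoding attains the random-coding exponent of discrete memoryless channels \cite{goppa,ck}. Feder and Lapidoth merge likelihood rankings to treat separable families, and they prove that suitable deterministic codes exist \cite{federlapidoth}. Merhav \cite{merhav} and Elkayam and Feder \cite{elkayam} compete with families of decoding metrics. In \cite{federlapidoth,elkayam}, the deterministic code is selected from an ensemble and is compared with the ensemble's ML performance. Tamir and Merhav consider typical random codes and expurgated codes \cite{tamir}. The noise-guessing exponents in \cite{razeghi,miyamoto} are also ensemble averages. Here the code is arbitrary and supplies its own benchmark.

The weighted decision rule used below is due to Feder and Merhav \cite{federmerhav}; our contribution is its analysis for arbitrary codes. Akirav and Merhav evaluate the fraction of the ML exponent that the rule attains for several random ensembles, including linear and convolutional ones \cite{akirav}. Shayevitz and Feder study fixed codebooks on fading channels at high signal-to-noise ratio \cite{shayevitz}. The unweighted rule is the generalized likelihood ratio test, which can lose exponent even for random codes \cite{lapidothziv}. Abbe and Zheng study maxima of finitely many additive metrics at the level of compound capacity \cite{abbe}. We know of no earlier theorem that preserves positive ML exponents for every code over a class whose likelihood orders differ, other than by special symmetries such as a polarity inversion.

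Tillich and Z\'emor apply discrete isoperimetry to the decoding regions of arbitrary linear codes on a known channel \cite{tillich}. Our expansion inequality concerns the minimum of two product measures, which resembles a knapsack distribution. Its proof adapts the balanced paths and complementary points of Morris and Sinclair \cite{morris}. We replace their balanced random permutations by cyclic intervals, using the mountain-climbing theorem \cite{whittaker,goodman}. The passage from a finite net to a continuous class is the change-of-measure argument of \cite{federlapidoth}.

\section{Channel Model and Weighted-Envelope Soft GRAND}

\subsection{Binary input, symmetric soft observation}

Logarithms are natural. Let $\Y$ be a standard Borel space with a measurable involution $y\mapsto-y$ and an invariant $\sigma$-finite measure. All integrals are taken against this measure or its powers. For $f\ge0$ we write $f(S)=\int_Sf$. A channel is specified by a probability density $p_\theta$ on $\Y$. For $x\in\{\pm1\}^n$, $y\in\Y^n$, and $u\in\Y$, put
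\[
w_\theta(y|x)=\prod_{i=1}^np_\theta(x_iy_i),\qquad
\ell_\theta(u)=\ln\frac{p_\theta(u)}{p_\theta(-u)}.
\]
We assume throughout that $\theta$ ranges over a compact metric space $\Theta$, and that $p_\theta(u)$ is strictly positive and continuous in $\theta$ for each $u$. The even functions
\[
\pu(u)=\max_{\theta,\pm}p_\theta(\pm u),\qquad
\pl(u)=\min_{\theta,\pm}p_\theta(\pm u),\qquad
\Lambda(u)=\max_\theta|\ell_\theta(u)|
\]
are then finite and measurable, and $\kappa=\int\pl$ lies in $(0,1]$.

\begin{definition}[Regular class]
\label{def:regular}
The class is regular if there are $\eta\in(0,1]$ and $K_0\in(0,\infty)$ such that, for all $\theta,\theta'\in\Theta$,
\begin{align}
&\int\pu\,e^{2\eta\Lambda}<\infty,\tag{R1}\\
&\int p_\theta\,\ell_{\theta'}>0,\tag{R2}\\
&\int\pu\,e^{\eta\Lambda}(\ell_\theta-\ell_{\theta'})^2\le K_0\int\pl\,e^{-\Lambda}(\ell_\theta-\ell_{\theta'})^2.\tag{R3}
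\end{align}
\end{definition}

Conditions (R1) and (R3) are automatic when $\pu/\pl$ is bounded. Since $\ell_{\theta'}$ is odd,
\begin{equation}
\int p_\theta\,\ell_{\theta'}=\frac12\int\bigl(p_\theta(u)-p_\theta(-u)\bigr)\ell_{\theta'}(u).
\label{eq:odd}
\end{equation}
Thus (R2) holds if all the log-likelihood ratios have the same sign at each letter and do not vanish almost everywhere. It excludes a class containing both a channel and its polarity inversion. On such a class no receiver could tell $x$ from $-x$.

For $n\ge2$, a \emph{truncation level} is a number $B=B_n\ge\ln(n+1)$ for which the symmetric set $\Gc=\{\pu\le e^B\pl\}$ satisfies
\begin{equation}
\pu(\Y\setminus\Gc)\le\frac1n\,\pl(\Gc).
\label{eq:trunc}
\end{equation}
One exists because $\pu$ is integrable. If $\pu/\pl$ is bounded, we may take $\Gc=\Y$ and $B=O(\ln n)$. In Sections~\ref{sec:cells}--\ref{sec:gg}, implied constants depend only on the class. In particular, any fixed power of $n$ is $e^{O(B)}$.

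\subsection{Weighted-envelope ordering}

A code is a nonempty set $\Cc\subseteq\{\pm1\}^n$ of $M$ equiprobable words. All ties are broken by the lexicographic order on $\{\pm1\}^n$. Let $\hat x_\theta(y)$ be the ML codeword for channel $\theta$, and let $\PML(\Cc,\theta)$ be its average error probability on that channel.

Given a finite set $\Theta_0\subseteq\Theta$ and weights $A_\theta>0$, \emph{weighted-envelope Soft GRAND} queries the words $x\in\{\pm1\}^n$ in nonincreasing order of
\begin{equation}
\max_{\theta\in\Theta_0}\frac{w_\theta(y|x)}{A_\theta}
\label{eq:score}
\end{equation}
and returns the first one in $\Cc$. The query sequence is a sorted merge of $|\Theta_0|$ matched Soft GRAND sequences, with repetitions deleted. We denote the average error probability on channel $\theta$ by $\Penv(\Cc,\theta)$.

For $\theta,\theta'\in\Theta_0$, define the \emph{conflict mass}
\[
\Gamma(\theta,\theta')=\frac1M\int_{\{\hat x_\theta\ne\hat x_{\theta'}\}}
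\min\left\{\frac{w_\theta(y|\hat x_\theta(y))}{A_\theta},\frac{w_{\theta'}(y|\hat x_{\theta'}(y))}{A_{\theta'}}\right\}.
\]

\begin{proposition}[Reduction to two channels]
\label{prop:reduction}
For every $\theta\in\Theta_0$,
\[
\Penv(\Cc,\theta)\le\PML(\Cc,\theta)+A_\theta\sum_{\theta'\in\Theta_0\setminus\{\theta\}}\Gamma(\theta,\theta').
\]
\end{proposition}

\begin{proof}
Let $\theta'$ attain \eqref{eq:score} at the decoded word. That word maximizes $w_{\theta'}(y|\cdot)$ over $\Cc$, and all other such maximizers have the same score. By the tie-breaking rule, it equals $\hat x_{\theta'}(y)$. Suppose that it is wrong while $\hat x_\theta(y)$ is correct. Then the two ML words differ, and the minimum in $\Gamma(\theta,\theta')$ is its first entry. The probability of this event is therefore at most $A_\theta\Gamma(\theta,\theta')$. Sum over $\theta'$.
\end{proof}

\section{Conflict Cells and Product-Measure Expansion}
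\label{sec:cells}

In this section and the next, the class is regular. Fix $n\ge2$, a truncation level $B$, a code $\Cc$, and two channels $\theta,\theta'$. Write $p,w,\ell,A$ for the quantities belonging to $\theta$, and $q,w',\ell',A'$ for those belonging to $\theta'$. Let $D_x=\{\hat x_\theta=x\}$ and $D'_{x'}=\{\hat x_{\theta'}=x'\}$. To each ordered pair of distinct codewords $(x,x')$ we attach
\[
S=D_x\cap D'_{x'},\qquad a=\frac{w(\cdot|x)}{A},\qquad b=\frac{w'(\cdot|x')}{A'},\qquad m=\min\{a,b\}.
\]
The dependence on the pair is suppressed. With this notation,
\begin{equation}
M\,\Gamma(\theta,\theta')=\sum_{x\ne x'}m(S).
\label{eq:cells}
\end{equation}
The function $L=\ln(a/b)$ is a constant plus a sum of one-letter terms $L_i(y_i)$, and $|L_i|\le B$ on $\Gc$.

\subsection{Two quantities controlled by ML errors}

Let $\mathcal L(y)$ be the set of codewords that, for some $i$, are the ML choice under $\theta$ among the codewords sharing their $i$th symbol. Apart from $\hat x_\theta(y)$, each $i$ contributes at most one word, so $|\mathcal L(y)|\le n+1$. Define $\mathcal L'(y)$ in the same way for $\theta'$. For each pair, set
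\begin{align*}
N&=\{y\notin S:\ x\in\mathcal L(y),\ x'\in\mathcal L'(y)\},\\
R&=\frac{w(D_x|x')}{A}+\frac{w'(D'_{x'}|x)}{A'}.
\end{align*}

\begin{lemma}[Error budgets]
\label{lem:budget}
The set $N$ contains every point outside $S$ that differs from a point of $S$ in one coordinate. If $A\ge\PML(\Cc,\theta)$ and $A'\ge\PML(\Cc,\theta')$, then
\[
\sum_{x\ne x'}m(N)\le2(n+1)M,\qquad\sum_{x\ne x'}R\le2M.
\]
\end{lemma}

\begin{proof}
Changing $y_i$ does not affect the likelihood order among codewords with the same $i$th symbol. This proves the first assertion.

A point of $N$ lies outside $D_x$ or outside $D'_{x'}$. In the first case use $m\le a$, and note that at most $n+1$ words $x'$ are possible for given $x$ and $y$. The total contribution is at most $(n+1)\sum_xw(D_x^c|x)/A\le(n+1)M$. The second case is symmetric. Finally, $\sum_{x\ne x'}w(D_x|x')=M\PML(\Cc,\theta)$, and likewise for $\theta'$.
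\end{proof}

\subsection{Expansion for the minimum of two product measures}

We use the following form of the mountain-climbing theorem \cite{whittaker,goodman}. Let $f_1,f_2\colon[0,1]\to[0,1]$ be continuous, piecewise linear, and constant on no interval, and let both fix $0$ and $1$. Then there are continuous maps $\alpha_1,\alpha_2\colon[0,1]\to[0,1]$, fixing $0$ and $1$, such that $f_1\circ\alpha_1=f_2\circ\alpha_2$.

\begin{lemma}[Balanced cyclic intervals]
\label{lem:mountain}
Let $c_1,\ldots,c_n\in[-h,h]$ have sum zero, where $h>0$. There is a sequence of cyclic intervals in $\mathbb Z/n\mathbb Z$, from the empty set to the whole set, such that consecutive intervals differ in at most one element and each interval $U$ satisfies $|\sum_{i\in U}c_i|\le3h$.
\end{lemma}

\begin{proof}
After an arbitrarily small zero-sum perturbation, it suffices to obtain the bound $2h$ when no $c_i$ vanishes. Let $\Psi$ be an $n$-periodic function, linear between integers, with $\Psi(i)-\Psi(i-1)=c_i$. Choose an integer minimum point $j_0$ and an integer maximum point $j_1\in(j_0,j_0+n)$.

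By the mountain-climbing theorem, two points can start at $j_0$ and move continuously to $j_1-n$ and $j_1$, keeping equal values of $\Psi$. They stay in $[j_1-n,j_0]$ and $[j_0,j_1]$, respectively. Sample the motion so that each point moves by less than one between samples, and round the positions to the nearest integers $k\le k'$. The interval $\{k+1,\ldots,k'\}$ has sum $\Psi(k')-\Psi(k)\in[-h,h]$. Each endpoint changes by at most one between samples. Moving the endpoints one at a time gives the bound $2h$.
\end{proof}

Call the pair $(x,x')$ \emph{filled} if $m(S)\ge\frac12m(\Gc^n)$.

\begin{lemma}[Expansion of unfilled cells]
\label{lem:expansion}
If $(x,x')$ is not filled, then $m(S)\le e^{O(B)}m(N)$.
\end{lemma}

\begin{proof}
We first remove the letters outside $\Gc$. For $i=1,\ldots,n$ in turn, keep $y_i$ if it lies in $\Gc$, and otherwise replace it by an independent sample from the density $\pl\mathbf 1_\Gc/\pl(\Gc)$. Each one-letter factor $f$ of $w(\cdot|x)$ or $w'(\cdot|x')$ satisfies $\pl\le f\le\pu$. By \eqref{eq:trunc}, the replacement maps $f$ to a density at most $f+\pl/n\le(1+1/n)f$. After any number of steps, the image of $m$ is thus bounded by both $ea$ and $eb$, and hence by $em$. A trajectory starting in $S$ either visits $N$ or ends in $S\cap\Gc^n$. Therefore
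\begin{equation}
m(S)\le en\,m(N)+e\,m(S\cap\Gc^n).
\label{eq:clean}
\end{equation}

Now take $y\in S\cap\Gc^n$ and $y'\in\Gc^n\setminus S$. For a set $U$ of coordinates, let $(z_U,z'_U)$ be obtained from $(y,y')$ by exchanging the entries in $U$. Apply Lemma~\ref{lem:mountain}, with $h=4B$, to
\[
c_i=L_i(y'_i)-L_i(y_i)-\frac{L(y')-L(y)}{n}.
\]
Let $U$ be an interval of the resulting sequence and put $\lambda=|U|/n$. Then $L(z_U)$ is within $12B$ of $(1-\lambda)L(y)+\lambda L(y')$, and $L(z'_U)$ is within $12B$ of $\lambda L(y)+(1-\lambda)L(y')$. Consequently,
\[
|L(z_U)|+|L(z'_U)|\le|L(y)|+|L(y')|+24B.
\]
Since $m=\sqrt{ab}\,e^{-|L|/2}$ and $\sqrt{ab}$ is a product function, this gives $m(y)m(y')\le e^{12B}m(z_U)m(z'_U)$.

The points $z_U$ move from $y$ to $y'$ one coordinate at a time, so one of them lies in $N$. Hence
\[
m(y)m(y')\le e^{12B}\sum_U\mathbf 1_N(z_U)\,m(z_U)\,m(z'_U),
\]
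where the sum now runs over all nonempty cyclic intervals. There are at most $n^2$ of them. For each fixed $U$, the exchange preserves the reference measure on $\Gc^n\times\Gc^n$. Integration yields
\[
m(S\cap\Gc^n)\,m(\Gc^n\setminus S)\le n^2e^{12B}m(N)\,m(\Gc^n).
\]
For an unfilled pair, $m(\Gc^n\setminus S)>\frac12m(\Gc^n)$. Thus $m(S\cap\Gc^n)\le2n^2e^{12B}m(N)$, and \eqref{eq:clean} completes the proof.
\end{proof}

\subsection{The Chernoff distribution of a pair}

\begin{lemma}[Comparison with one product measure]
\label{lem:chernoff}
There is $t\in[0,1]$, depending on $(x,x')$ only through their Hamming distance, such that
\[
\int a^{1-t}b^t\le e(n+1)^3e^B\,m(\Gc^n).
\]
\end{lemma}

\begin{proof}
Let $t$ be the smallest minimizer on $[0,1]$ of $Z_\Gc(t)=\int_{\Gc^n}a^{1-t}b^t$. Because $\Gc$ is symmetric, this function depends on the pair only through the distance. By \eqref{eq:trunc}, $\int a^{1-t}b^t\le(1+1/n)^nZ_\Gc(t)$.

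Let $\mathbb P$ be the product distribution on $\Gc^n$ with density $a^{1-t}b^t/Z_\Gc(t)$. Then
\begin{equation}
m(\Gc^n)=Z_\Gc(t)\,\mathbb E\min\{e^{tL},e^{-(1-t)L}\},
\label{eq:tent}
\end{equation}
and we have $\operatorname{Var}L\le nB^2$ and $(\ln Z_\Gc)'(t)=-\mathbb EL$. Cantelli's inequality gives
\[
\mathbb P\{L\le\mathbb EL+B\}\ge\frac1{n+1},\qquad\mathbb P\{L\ge\mathbb EL-B\}\ge\frac1{n+1}.
\]
If $t=0$, then $\mathbb EL\le0$, so the expectation in \eqref{eq:tent} is at least $e^{-B}/(n+1)$. The case $t=1$ is symmetric.

Otherwise $\mathbb EL=0$. Draw $Y,Y'$ independently from $\mathbb P$, and change $Y$ into $Y'$ one coordinate at a time, in a fixed order. Each of the $n+1$ vectors obtained has law $\mathbb P$, and each step changes $L$ by at most $2B$. With probability at least $(n+1)^{-2}$ we have $L(Y)\le B$ and $L(Y')\ge-B$. On this event, one of the vectors satisfies $|L|\le B$. Thus $\mathbb P\{|L|\le B\}\ge(n+1)^{-3}$, and the expectation in \eqref{eq:tent} is at least $e^{-B}(n+1)^{-3}$.
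\end{proof}

With this $t$, put $Z=\int a^{1-t}b^t$, $V=a^{1-t}b^t/Z$, and $F=2e(n+1)^3e^B$. Since $m\le ZV$, every filled pair satisfies
\begin{equation}
m(\mathcal E)\le F\,V(\mathcal E)\,m(S)\qquad\text{for all measurable }\mathcal E\subseteq\Y^n.
\label{eq:transfer}
\end{equation}
In particular, $V(S)\ge1/F$. Inequality \eqref{eq:transfer} lets us apply concentration bounds for the product distribution $V$ inside a cell whose shape is unknown.

\section{Filled Cells and the Fixed-Code Bound}

Let $\Ic=\{i:x_i\ne x'_i\}$ and $d=|\Ic|$, and use the coordinates $u_i=x_iy_i$. Under $V$, these are independent, with densities
\[
v_0(u)=\frac{p(u)^{1-t}q(u)^t}{z_0}\quad(i\notin\Ic),\qquad
v_1(u)=\frac{p(u)^{1-t}q(-u)^t}{z_1}\quad(i\in\Ic).
\]
The normalizers $z_0,z_1$ lie in $[\kappa,1]$, so $\pl\le v_j\le\pu/\kappa$. Define the likelihood gaps
\[
g=\sum_{i\in\Ic}\ell(u_i),\qquad g'=-\sum_{i\in\Ic}\ell'(u_i).
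\]
Both are nonnegative on $S$, and
\begin{equation}
R=\int_{D_x}a\,e^{-g}+\int_{D'_{x'}}b\,e^{-g'}.
\label{eq:R}
\end{equation}
Finally, put
\[
\Delta=\ell-\ell',\qquad\chi=\int\pu\,e^{\eta\Lambda}\Delta^2,\qquad\tau=\min\{t,1-t\}.
\]
Since $|\Delta|\le2\Lambda$, condition (R1) gives $\chi=O(1)$.

\subsection{Agreeing coordinates as pilots}

\begin{lemma}[Quadratic loss and quadratic gain]
\label{lem:pilot}
Every filled pair satisfies
\[
m(S)\le R\,\exp\left\{\chi\left(\frac d\kappa-\frac{(n-d)\tau^2}{32K_0}\right)+O(B)\right\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the gaps are small.}
The log-likelihood ratio of $v_1$ is $\varphi=(1-t)\ell-t\ell'$. On $S$,
\[
\sum_{i\in\Ic}(2\Delta-\varphi)(u_i)=2(g+g')-(1-t)g-tg'\ge g+g'.
\]
Let $s=\eta/4$. Averaging over $u$ and $-u$, and using the log-convexity of $\cosh$, we obtain
\[
\int v_1e^{s(2\Delta-\varphi)}
=\int v_1\frac{\cosh\bigl((1-2s)\varphi/2+2s\Delta\bigr)}{\cosh(\varphi/2)}
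\le\int v_1(\cosh\Delta)^{2s}.
\]
Now $0\le2s\ln\cosh\Delta\le\min\{s\Delta^2,\eta\Lambda\}$, and $e^r\le1+re^r$ for $r\ge0$. The last integral is therefore at most $1+s\chi/\kappa$. Markov's inequality gives
\begin{equation}
V\bigl(S\cap\{g+g'>G\}\bigr)\le\frac1{4F},\qquad G=\frac{d\chi}\kappa+\frac{\ln(4F)}s.
\label{eq:gap}
\end{equation}

\emph{Step 2: monotonicity of the ML regions.}
For a positive density $f$, write $f^\sharp(u)=f(u)/(f(u)+f(-u))$. The set $J=\{\ell\Delta\ge0\}$ is symmetric, and $\ell'\Delta=\ell\Delta-\Delta^2<0$ outside $J$. Define
\[
\xi=\begin{cases}v_0^\sharp/p^\sharp&\text{on }J,\\1&\text{off }J,\end{cases}
\qquad
\xi'=\begin{cases}1&\text{on }J,\\v_0^\sharp/q^\sharp&\text{off }J.\end{cases}
\]
The log-likelihood ratio of $v_0$ is $\ell-t\Delta=\ell'+(1-t)\Delta$. It follows that $p-p\xi$ is odd and is nonnegative where $\ell>0$. Likewise, $q-q\xi'$ is odd and is nonnegative where $\ell'>0$.

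Fix $i\notin\Ic$, and let $\psi(u_i)$ be the indicator of $D_x$ with the other coordinates held fixed. If $\ell(u)\ge0$, changing $u_i$ from $-u$ to $u$ cannot decrease the likelihood ratio of $x$ to any other codeword. Hence $\psi(u)\ge\psi(-u)$, with equality when $\ell(u)=0$. Thus
\[
\int\psi\,(p-p\xi)=\int_{\{\ell>0\}}\bigl(\psi(u)-\psi(-u)\bigr)(p-p\xi)(u)\ge0.
\]
The gap $g$ does not involve $u_i$. We may therefore replace $p$ by $p\xi$ in the coordinates outside $\Ic$, one at a time, without increasing the first integral in \eqref{eq:R}. Since $x'_i=x_i$ in these coordinates, the same argument applies to $D'_{x'}$, $q$, and $\xi'$. With $\Xi=\prod_{i\notin\Ic}\xi(u_i)$ and $\Xi'=\prod_{i\notin\Ic}\xi'(u_i)$, we conclude that
\begin{equation}
R\ge\int_{D_x}a\,\Xi\,e^{-g}+\int_{D'_{x'}}b\,\Xi'e^{-g'}\ge2\int_Sm\,e^{-(g+g')}\sqrt{\Xi\Xi'}.
\label{eq:monotone}
\end{equation}

\emph{Step 3: the gain is large.}
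Two distributions on two points, with log-odds $r,r'\in[-\Lambda,\Lambda]$, have a Bhattacharyya coefficient $\varrho$ satisfying
\[
1-\varrho\ge\frac{1-\varrho^2}2=\frac{\sinh^2((r-r')/4)}{2\cosh(r/2)\cosh(r'/2)}\ge\frac{(r-r')^2e^{-\Lambda}}{32}.
\]
Under $v_0$, the average of $(\xi\xi')^{-1/2}$ over $u$ and $-u$ is such a coefficient, with $|r-r'|\ge\tau|\Delta(u)|$. By $v_0\ge\pl$ and (R3),
\[
\int v_0(\xi\xi')^{-1/2}\le1-\frac{\tau^2}{32}\int\pl\,e^{-\Lambda}\Delta^2\le1-\frac{\tau^2\chi}{32K_0}.
\]
Markov's inequality now gives
\begin{equation}
V\bigl\{\sqrt{\Xi\Xi'}<e^H\bigr\}\le\frac1{4F},\qquad H=\frac{(n-d)\tau^2\chi}{32K_0}-\ln(4F).
\label{eq:gain}
\end{equation}

By \eqref{eq:transfer}, each of the events in \eqref{eq:gap} and \eqref{eq:gain} has $m$-measure at most $m(S)/4$. Removing them from the integral in \eqref{eq:monotone} leaves $R\ge e^{H-G}m(S)$. Since $\ln(4F)=O(B)$, this is the claim.
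\end{proof}

\subsection{Extreme tilts and distant codewords}

For $\delta\in[0,1]$, define the densities
\[
T(u)=(1-\delta)v_0(u)+\delta v_1(u),\qquad T'(u)=(1-\delta)v_0(u)+\delta v_1(-u).
\]
When $\delta=d/n$, they are the laws of $x_iy_i$ and $x'_iy_i$ under $V$, averaged over $i$. Write $\operatorname{TV}$ for total variation distance.

\begin{lemma}[One-letter constants]
\label{lem:constants}
The following hold with constants that are uniform in $\theta,\theta'\in\Theta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There are $s_0,\gamma>0$ and $t_0\in(0,1/2)$ such that $\int v_1e^{-s_0\ell'}\le e^{-\gamma}$ for $t<t_0$, and $\int v_1e^{s_0\ell}\le e^{-\gamma}$ for $t>1-t_0$.
\item For each $\delta_0\in(0,1)$ there is $\epsilon_0\in(0,1/2]$ such that
\[
\max\{\operatorname{TV}(T,p),\operatorname{TV}(T',q)\}\ge2\epsilon_0
\]
whenever $t\in[t_0,1-t_0]$ and $\delta\in[\delta_0,1]$.
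\end{enumerate}
\end{lemma}

\begin{proof}
By (R1) and dominated convergence, the integrals and distances below are jointly continuous in $(\theta,\theta',t,\delta)$.

For (i), condition (R2) and compactness give $\int p\ell'\ge c_0>0$. For $0<s_0\le\eta$,
\[
\int p\,e^{-s_0\ell'}\le1-s_0c_0+\frac{s_0^2}2\int\pu\,\Lambda^2e^{\eta\Lambda}.
\]
Fix $s_0$ so that the right side is less than one. At $t=0$ we have $v_1=p$, so uniform continuity proves the first bound. The second follows on exchanging $\theta$ with $\theta'$, $t$ with $1-t$, and $u$ with $-u$.

For (ii), by compactness it suffices to exclude the possibility that $T=p$ and $T'=q$ almost everywhere. With $\zeta=z_0/z_1$,
\[
T=v_0\bigl(1-\delta+\delta\zeta e^{-t\ell'}\bigr),\qquad T'=v_0\bigl(1-\delta+\delta\zeta e^{-(1-t)\ell}\bigr).
\]
Since $p^{1-t}q^t=z_0v_0$, the two equalities would imply
\[
\bigl(1-\delta+\delta\zeta e^{-t\ell'}\bigr)^{1-t}\bigl(1-\delta+\delta\zeta e^{-(1-t)\ell}\bigr)^t=z_0\quad\text{almost everywhere}.
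\]
By (R2) and \eqref{eq:odd}, the set $\{\ell>0,\ \ell'>0\}$ has positive measure. For $u$ in this set, the left side is strictly smaller at $u$ than at $-u$. This is a contradiction.
\end{proof}

\begin{theorem}[Weighted-envelope bound for every code]
\label{thm:main}
For every regular class there are $E_0\in(0,1)$ and $K<\infty$ with the following property. Let $n\ge2$, let $B_n$ be a truncation level, let $\Cc\subseteq\{\pm1\}^n$ be any code, and let $\Theta_0\subseteq\Theta$ be finite. If
\[
A_\theta\ge\PML(\Cc,\theta)+e^{-nE_0}\qquad(\theta\in\Theta_0),
\]
then
\[
\Penv(\Cc,\theta)\le|\Theta_0|\,e^{KB_n}A_\theta\qquad(\theta\in\Theta_0).
\]
\end{theorem}

\begin{proof}
Take $t_0$ from Lemma~\ref{lem:constants}, and set
\[
\delta_0=\min\left\{\frac12,\frac{\kappa t_0^2}{64K_0}\right\},\qquad E_0=2\epsilon_0^2,
\]
where $\epsilon_0$ corresponds to $\delta_0$. By Proposition~\ref{prop:reduction}, it suffices to prove $\Gamma(\theta,\theta')\le e^{O(B)}$. We always have $\Gamma(\theta,\theta')\le1/A\le e^{nE_0}$, so we may assume
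\begin{equation}
e^{-nE_0}\le\frac1{2F}.
\label{eq:large}
\end{equation}
We split the pairs in \eqref{eq:cells} into four groups.

\emph{Unfilled pairs.} By Lemmas~\ref{lem:budget} and~\ref{lem:expansion}, they contribute at most $e^{O(B)}M$.

\emph{Filled pairs with $\tau<t_0$.} On $S$ we have $g,g'\ge0$. Lemma~\ref{lem:constants}(i) and Markov's inequality give $1/F\le V(S)\le e^{-\gamma d}$, so $d=O(B)$. Lemma~\ref{lem:pilot} then gives $m(S)\le e^{O(B)}R$. By Lemma~\ref{lem:budget}, these pairs contribute at most $e^{O(B)}M$.

\emph{Filled pairs with $\tau\ge t_0$ and $d\le\delta_0n$.} By the choice of $\delta_0$, the coefficient of $\chi$ in Lemma~\ref{lem:pilot} is nonpositive. Again $m(S)\le e^{O(B)}R$, and the contribution is at most $e^{O(B)}M$.

\emph{Filled pairs with $\tau\ge t_0$ and $d>\delta_0n$.} Fix $d$, which also fixes $t$, $T$, and $T'$. Suppose first that $\operatorname{TV}(T,p)\ge2\epsilon_0$. The set $\mathcal A=\{T>p\}$ satisfies $T(\mathcal A)\ge p(\mathcal A)+2\epsilon_0$. Put
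\[
O_x=\left\{y:\ \frac1n\sum_{i=1}^n\mathbf 1_{\mathcal A}(x_iy_i)\ge p(\mathcal A)+\epsilon_0\right\}.
\]
This event does not depend on $x'$. Hoeffding's inequality gives $V(O_x^c)\le e^{-nE_0}$ and $w(O_x|x)\le e^{-nE_0}$. By \eqref{eq:transfer} and \eqref{eq:large}, $m(O_x^c)\le m(S)/2$, and hence $m(S)\le2a(S\cap O_x)$. For fixed $x$, the cells belonging to different $x'$ are disjoint. The pairs at distance $d$ therefore contribute at most
\[
\sum_x\frac{2w(O_x|x)}A\le\frac{2Me^{-nE_0}}A\le2M.
\]
If $\operatorname{TV}(T,p)<2\epsilon_0$, then $\operatorname{TV}(T',q)\ge2\epsilon_0$ by Lemma~\ref{lem:constants}(ii), and the same argument applies with $x'$, $q$, and $b$. Summing over $d$ gives at most $2nM$.

Adding the four contributions proves $\Gamma(\theta,\theta')\le e^{O(B)}$.
\end{proof}

\begin{remark}[Choice of weights]
The ML error probability need not be known exactly. Any upper bound on it, such as a distance-spectrum bound, may be used in $A_\theta$. The channel-independent decoder then inherits that bound, with the factor and the additive term in Theorem~\ref{thm:main}.
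\end{remark}

\section{Continuous Channel Classes and Exponent Preservation}

\begin{definition}[Channel net]
A finite set $\Theta_0\subseteq\Theta$ is an $(n,\epsilon)$-net if every $\theta\in\Theta$ has a representative $\theta_0\in\Theta_0$ such that $|\ln(p_\theta/p_{\theta_0})|\le\epsilon$ on a set of letters that has probability at least $1-e^{-n}/n$ under both densities.
\end{definition}

\begin{theorem}[Competitive and worst-case universality]
\label{thm:class}
Let the class be regular, let $n\ge2$, and let $\Theta_0$ be an $(n,\epsilon)$-net. Put
\[
\Phi_n=3|\Theta_0|\,e^{2n\epsilon+KB_n}.
\]
The following hold for every code $\Cc\subseteq\{\pm1\}^n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With weights $A_\theta=\PML(\Cc,\theta)+e^{-nE_0}$ on $\Theta_0$,
\[
\Penv(\Cc,\theta)\le\Phi_n\bigl(\PML(\Cc,\theta)+e^{-nE_0}\bigr)\qquad\text{for all }\theta\in\Theta.
\]
\item With equal weights, for which the order does not depend on $\Cc$,
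\[
\sup_{\theta\in\Theta}\Penv(\Cc,\theta)\le\Phi_n\Bigl(\sup_{\theta\in\Theta}\PML(\Cc,\theta)+e^{-nE_0}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta_0$ represent $\theta$. For every word $x$ and event $\mathcal E$, a union bound over the coordinates gives
\[
w_\theta(\mathcal E|x)\le e^{n\epsilon}w_{\theta_0}(\mathcal E|x)+e^{-n},
\]
and the same holds with the two channels exchanged. Applying the exchanged inequality to the ML decoder of $\theta$ yields $\PML(\Cc,\theta_0)\le e^{n\epsilon}\PML(\Cc,\theta)+e^{-n}$. Applying the displayed inequality to the envelope decoder, and then Theorem~\ref{thm:main}, yields
\[
\Penv(\Cc,\theta)\le e^{n\epsilon}|\Theta_0|e^{KB_n}A_{\theta_0}+e^{-n}.
\]
Since $E_0<1$, part (i) follows. For (ii), set every weight equal to $\sup_\theta\PML(\Cc,\theta)+e^{-nE_0}$. The common value does not affect the order.
\end{proof}

\begin{corollary}[Bounded likelihood ratios]
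\label{cor:bounded}
Suppose that (R2) holds, that the functions $\ell_\theta$ are uniformly bounded, and that the class is compact in the metric $\sup_u|\ln(p_\theta(u)/p_{\theta'}(u))|$, assumed finite. Then the class is regular, and Theorem~\ref{thm:class} holds with $\Phi_n=e^{o(n)}$. For a compact set of strictly positive pmfs on a finite alphabet satisfying (R2), it holds with $\Phi_n=n^{O(1)}$.
\end{corollary}

\begin{proof}
The ratio $\pu/\pl$ is bounded, so the class is regular and we may take $B_n=O(\ln n)$. Finite nets exist at every accuracy in the stated metric. Let $\epsilon$ tend to zero so slowly that their size is $e^{o(n)}$. On a finite alphabet, take $\epsilon=1/n$ and a net of size $O(n^{|\Y|})$.
\end{proof}

For a sequence of codes $\Cc_n\subseteq\{\pm1\}^n$, define
\[
E_{\rm ML}(\theta)=\liminf_{n\to\infty}-\frac1n\ln\PML(\Cc_n,\theta).
\]
Define $E_{\rm env}(\theta)$ likewise for the decoder of Theorem~\ref{thm:class}(i). Let $I(\theta)$ be the capacity of channel $\theta$. A code is linear if it is a subgroup of $\{\pm1\}^n$.

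\begin{corollary}[Preservation of a code's own exponent]
\label{cor:exponent}
Let the class be regular, with nets and truncation levels for which $\Phi_n=e^{o(n)}$. For every code sequence and every $\theta\in\Theta$,
\begin{equation}
\min\{E_{\rm ML}(\theta),E_0\}\le E_{\rm env}(\theta)\le E_{\rm ML}(\theta).
\label{eq:exponents}
\end{equation}
Moreover, there are $\gamma_0>0$ and $n_0$, depending only on the class, such that
\begin{equation}
\Penv(\Cc,\theta)\le2\Phi_n\PML(\Cc,\theta)
\label{eq:nofloor}
\end{equation}
for $n\ge n_0$ in each of the following cases:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $n^{-1}\ln|\Cc|\ge I(\theta)-\gamma_0$;
\item $\Cc$ is linear, has at least two words, and has minimum distance at most $\gamma_0n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:class} and the optimality of ML give \eqref{eq:exponents}. For \eqref{eq:nofloor}, it suffices to show that $\PML(\Cc,\theta)\ge e^{-nE_0}$.

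For (i), we use the usual sphere-packing change of measure \cite{ck}. Put $\pi(u)=(p_\theta(u)+p_\theta(-u))/2$, so that $I(\theta)=D(p_\theta\|\pi)$. By compactness, $I_{\min}=\min_\theta I(\theta)>0$. For $s\in(0,1/2)$, consider the channel $r(u)=(1-s)p_\theta(u)+sp_\theta(-u)$. Convexity of the divergence gives
\[
I_r:=D(r\|\pi)\le(1-2s)I(\theta),\qquad D(r\|p_\theta)\le s\int\pu\,\Lambda.
\]
Fix $s$ so that the last bound is at most $E_0/4$, and take $0<\gamma_0\le sI_{\min}/2$. The rate is then at least $I_r+3\gamma_0$.

Since $r/\pi\le2$, the second moment of $\ln(r/\pi)$ under $r$ is at most one. Split according to whether $\sum_i\ln(r/\pi)(x_iy_i)$ exceeds $n(I_r+\gamma_0)$. This bounds the success probability of any decoder on channel $r$ by $1/(n\gamma_0^2)+e^{-2n\gamma_0}$, which is at most $1/2$ for large $n$. Data processing, applied to the error event of $\hat x_\theta$, gives
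\[
\frac12\ln\frac1{\PML(\Cc,\theta)}-\ln2\le nD(r\|p_\theta)\le\frac{nE_0}4.
\]
This is the required bound for large $n$.

For (ii), let $c$ be a codeword at the minimum distance $d$ from the identity, and pair each $x\in\Cc$ with $xc$. The two conditional error probabilities sum to at least $\int\min\{w_\theta(\cdot|x),w_\theta(\cdot|xc)\}\ge\kappa^d$. Hence $\PML(\Cc,\theta)\ge\kappa^d/2$. It remains to decrease $\gamma_0$ until $\gamma_0\ln(1/\kappa)\le E_0/2$.
\end{proof}

Case (ii) applies, on every channel of the class, to all sufficiently long linear codes in a family with sublinear minimum distance. Polar and Reed--Muller codes of fixed positive rate are examples.

\section{Generalized-Gaussian BPSK with an Arbitrary Code}
\label{sec:gg}

Let $\Y=\mathbb R$ with Lebesgue measure. For $\theta=(\beta,\sigma)$, put
\[
p_\theta(u)=\frac{\beta}{2\sigma\,\Gamma(1/\beta)}\exp\left[-\left(\frac{|u-1|}\sigma\right)^\beta\right],\qquad
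\ell_\theta(u)=\frac{|u+1|^\beta-|u-1|^\beta}{\sigma^\beta},
\]
where $\Gamma(1/\beta)$ denotes a value of Euler's gamma function. Different shapes can rank two candidate words in opposite orders \cite{razeghi}.

\begin{theorem}[Fixed-code universality for generalized-Gaussian BPSK]
\label{thm:gg}
Let $\Theta=[\beta_-,\beta_+]\times[\sigma_-,\sigma_+]$, where $0<\beta_-\le\beta_+\le\beta_-+1$ and $0<\sigma_-\le\sigma_+<\infty$. The class is regular. Theorem~\ref{thm:class} and Corollary~\ref{cor:exponent} hold with
\[
\Phi_n=\exp\left(O\bigl((\ln n)^{\beta_+/\beta_-}\bigr)\right).
\]
In particular, $\Phi_n=\exp(O(\ln^2n))$ when $[\beta_-,\beta_+]\subseteq[1,2]$.
\end{theorem}

\begin{proof}
Let $c,C$ denote positive constants depending on $\Theta$. The density formula gives
\[
\pu(u)\le Ce^{-c|u|^{\beta_-}},\qquad
\ln\frac{\pu(u)}{\pl(u)}\le C(1+|u|)^{\beta_+},\qquad
\Lambda(u)\le C(1+|u|)^{\max\{\beta_+-1,0\}}.
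\]
Since $\beta_+-1\le\beta_-$, condition (R1) holds for small $\eta$. Each $\ell_\theta(u)$ has the sign of $u$, so \eqref{eq:odd} gives (R2).

Differentiation gives
\begin{equation}
\|\nabla_\theta\ln p_\theta(u)\|\le C(1+|u|)^{\beta_++1}.
\label{eq:gradient}
\end{equation}
For small $\eta$, the left side of (R3) is therefore at most $C\|\theta-\theta'\|^2$. The function $\pl e^{-\Lambda}$ is bounded below on $[2,3]$. To prove (R3), it thus suffices to show
\begin{equation}
\|\ell_\theta-\ell_{\theta'}\|_{L^2[2,3]}\ge c\|\theta-\theta'\|.
\label{eq:bilip}
\end{equation}
The function $\ell_\theta$ and its parameter derivatives are real analytic in $u$ on $(1,\infty)$. As $u\to\infty$,
\[
\ell_\theta(u)\sim2\beta\sigma^{-\beta}u^{\beta-1},\qquad
\frac{\partial_\sigma\ell_\theta(u)}{\ell_\theta(u)}=-\frac\beta\sigma,\qquad
\frac{\partial_\beta\ell_\theta(u)}{\ell_\theta(u)}=\ln u+O(1).
\]
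Hence the continuously differentiable map $\theta\mapsto\ell_\theta\in L^2[2,3]$ is injective and has an injective derivative. If \eqref{eq:bilip} failed, compactness would give convergent sequences $\theta_k\ne\theta'_k$ along which the ratio of the two norms tends to zero. Distinct limits would contradict injectivity of the map. Equal limits would contradict injectivity of its derivative. This proves (R3).

For large enough $C$, the $\pu$-mass of $\{|u|>(C\ln n)^{1/\beta_-}\}$ is at most $\kappa/(2n)$. Thus \eqref{eq:trunc} holds with $B_n=O((\ln n)^{\beta_+/\beta_-})$. Similarly, the $\pu$-mass of $\{|u|>(Cn)^{1/\beta_-}\}$ is at most $e^{-n}/n$. On the complement, the bound \eqref{eq:gradient} is polynomial in $n$. A parameter grid with $n^{O(1)}$ points is therefore an $(n,1/n)$-net, and the stated $\Phi_n$ follows.
\end{proof}

The decoder uses only parameters from $\Theta$. The auxiliary scales that provide tilt closure in \cite{razeghi} are not needed.

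\section{Necessity of Code Dependence and of the Threshold}

In this section $\Y$ is finite, and $u\ne-u$ for all $u$. For a pmf $p$, let $\omega(p)=\sum_u\sqrt{p(u)p(-u)}$. By the Bhattacharyya bound, two codewords at distance $d$ have ML error probability at most $\omega(p)^d$.

\subsection{Codebook-independent orders}

A codebook-independent order assigns a total order on $\{\pm1\}^n$ to each $y\in\Y^n$. The posterior-envelope orders of \cite{razeghi} are of this kind, as is maximum mutual information ordering with fixed tie-breaking.

\begin{theorem}[No single order preserves all small exponents]
\label{thm:weights}
Suppose that the class contains all pmfs in a neighborhood of a strictly positive pmf $p^\circ$ whose log-likelihood ratio takes two distinct positive values. For every $E>0$ there is $c>0$ such that the following holds for all large $n$. For every codebook-independent order, there are a two-word code $\Cc$ and a channel $\theta$ in the class such that $\PML(\Cc,\theta)\ge e^{-nE}$ and the order has error probability at least $e^{cn}\PML(\Cc,\theta)$.
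\end{theorem}

\begin{proof}
\emph{Two channels with the same dominant noise type.}
Let $G_p(u)=\sqrt{p(u)p(-u)}/\omega(p)$. By the implicit function theorem, for small $\delta$ there is a pmf $p_\delta$, smooth in $\delta$ and equal to $p^\circ$ at zero, such that
\[
(1-\delta)p_\delta+\delta G_{p_\delta}=p^\circ.
\]
Its derivative at zero is $p^\circ-G_{p^\circ}$. The derivative of its log-likelihood ratio is therefore $2\sinh(\ell^\circ/2)/\omega(p^\circ)$, where $\ell^\circ$ belongs to $p^\circ$. The function $\sinh(r/2)/r$ is strictly increasing for $r>0$. So the ratio of the two distinct positive log-likelihood values has nonzero derivative in $\delta$.

We can thus choose arbitrarily small $0<\delta_1<\delta_2$ such that the channels $p_j=p_{\delta_j}$ lie in the class and have linearly independent log-likelihood ratios $\ell_1,\ell_2$. Choose them so small that two words at distance $n\delta_j+O(1)$ have $\PML\ge e^{-nE}$ on $p_j$ for large $n$. This is possible by the bound $\PML\ge\kappa^d/2$, with $\kappa$ computed on a closed neighborhood of $p^\circ$.

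Take an odd function $f$ with $\sum f\ell_1=1$ and $\sum f\ell_2=-1$. For small $s>0$, the functions
\[
h_1=G_{p_1}+sf/\delta_1,\qquad h_2=G_{p_2}-sf/\delta_2
\]
are strictly positive pmfs. Since $G_{p_j}/p_j=e^{-\ell_j/2}/\omega(p_j)$ and $D(h_j\|G_{p_j})=O(s^2)$, we can fix $s$ so that
\begin{equation}
D(h_j\|p_j)=\ln\frac1{\omega(p_j)}+D(h_j\|G_{p_j})-\frac s{2\delta_j}<\ln\frac1{\omega(p_j)},\qquad j=1,2.
\label{eq:cheap}
\end{equation}

\emph{A cycle of preferences.}
Choose integer-valued functions $r=np^\circ+O(1)$, $r_j=n\delta_jG_{p_j}+O(1)$, and $k=nsf+O(1)$ on $\Y$, with $\sum r=n$, each $r_j$ even, and $k$ odd. Put $k_1=k$ and $k_2=-k$. Say that $(y,x,x')$ is of kind $j$ if the letters $x_iy_i$ have counts $r-r_j$ where $x$ and $x'$ agree, and counts $r_j+k_j$ where they differ. The distance is then $d_j=\sum r_j=n\delta_j+O(1)$. The vector $xy$ has counts $r+k_j$, and $x'y$ has counts $r-k_j$.

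For large $n$, we can choose $(y,x^1,x^2)$ of kind 1 and then $x^3$ with $(y,x^2,x^3)$ of kind 2. The vectors $x^1y$ and $x^3y$ have equal counts and agree coordinatewise up to sign. For each letter $u$, pair the coordinates where they take the values $(u,-u)$ with those where they take the values $(-u,u)$. This gives an involution $\varpi$ of the coordinates that exchanges the two vectors and preserves the sets $\{\pm y_i\}$. Define $x^4$ by $x^4y=(x^2y)\circ\varpi$. Then $(y,x^3,x^4)$ is of kind 1 and $(y,x^4,x^1)$ is of kind 2.

Call a triple $(y,x,x')$ bad if $x'$ is queried before $x$ at $y$. A total order has no cycle, so at least one of our four triples is bad. The same is true after any signed permutation of the coordinates is applied to $y$ and to all four words. These signed permutations act transitively on the triples of each kind. Averaging over them shows that, for some $j$, at least a quarter of the triples of kind $j$ are bad.

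Consequently, for some pair $(x,x')$ at distance $d_j$, at least a quarter of the observations that complete a triple of kind $j$ make it bad. These observations are equiprobable when $x$ is sent over $p_j$. By the standard estimate for type classes \cite{ck}, the error probability of the order for $\Cc=\{x,x'\}$ is at least $n^{-O(1)}e^{-n\delta_jD(h_j\|p_j)}$. Compare this with $\PML\le\omega(p_j)^{d_j}$ and use \eqref{eq:cheap}.
\end{proof}

\subsection{Large exponents}

Let $\Y=\{\pm1,\pm2\}$ and $\alpha\in(0,1/2)$. Let $p^\circ$ give mass $(1-\alpha)/2$ to each positive letter and $\alpha/2$ to each negative letter. This channel is equivalent to a binary symmetric channel, with $\omega=\omega(p^\circ)=2\sqrt{\alpha(1-\alpha)}$. Let $f$ be the odd function with $f(1)=1/2$ and $f(2)=-1/2$. For small $\epsilon>0$, the formula
\[
\sqrt{p_\pm}=\cos\epsilon\,\sqrt{p^\circ}\pm\sin\epsilon\,f
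\]
defines a regular class of two channels. Both have Bhattacharyya parameter $\omega_\epsilon=\omega\cos^2\epsilon-\sin^2\epsilon$.

\begin{proposition}[The additive term cannot be deleted]
\label{prop:floor}
Fix $\delta\in(\omega/(1+\omega),1]$. For all sufficiently small $\epsilon>0$, there is $c>0$ such that the following holds for large $n$. For two codewords at distance $d=\lfloor\delta n\rfloor$, both ML error probabilities are at most $\omega_\epsilon^d$, but every decoder has error probability at least $e^{cn}\omega_\epsilon^d$ on one of $p_+,p_-$.
\end{proposition}

\begin{proof}
The larger of the two error probabilities is at least $\frac14\sum_y\min\{w_+(y|x),w_-(y|x')\}$. By Lemma~\ref{lem:chernoff} with $A=A'=1$, this is at least $n^{-O(1)}\min_tz_0^{n-d}z_1^d$. Exchanging the magnitudes $1$ and $2$ exchanges $p_+$ and $p_-$. The convex function being minimized is therefore symmetric about $t=1/2$. At that point, $z_0=\cos2\epsilon$ and $z_1=\omega\cos^2\epsilon+\sin^2\epsilon$. Finally,
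\[
(1-\delta)\ln z_0+\delta\ln\frac{z_1}{\omega_\epsilon}=2\epsilon^2\left(\frac\delta\omega-(1-\delta)\right)+O(\epsilon^4),
\]
which is positive for small $\epsilon$.
\end{proof}

As $\epsilon\to0$, the admissible thresholds for these classes are thus at most $\frac\omega{1+\omega}\ln\frac1\omega+o(1)$. This is the exponent at which the expurgated and random-coding bounds of the binary symmetric channel meet.

\section{Conclusion}

Channel uncertainty can change the ML codeword. For the regular symmetric classes treated here, it nevertheless costs no error exponent below a positive threshold, whatever the code. One weight per channel in a finite net brings Soft GRAND within a subexponential factor of the code's own ML error probability, up to the term $e^{-nE_0}$. The factor is polynomial for finite output alphabets and quasi-polynomial for generalized-Gaussian BPSK. Equal weights give the corresponding worst-case guarantee with a codebook-independent order, whereas the channel-by-channel guarantee in general requires the order to depend on the code. The largest admissible threshold remains open. In particular, we do not know whether it covers every code whose rate exceeds the critical rate.

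\end{document}
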